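# Learning Coalition Structures with Imprecise Valuations: Tight Bounds for Single-Bit Auction Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidders in an auction may secretly form coalitions. Xu, Ling and Fang (2024) showed that an auctioneer can learn the coalition structure of $n$ bidders from $O(n\log n)$ second-price auctions with personalized reserves. In their model, the values are independent and uniform on $[0,1]$, and each auction reveals only whether truthful bidding is a Nash equilibrium. They assume that the auctioneer knows the values exactly, on the grounds that it can estimate them. We determine how far this assumption can be relaxed. If every estimate may be off by $\varepsilon\le 1/2$, the optimal sample complexity with bounded error is $\Theta((1+\varepsilon n)\,n\log n)$. Thus $O(n\log n)$ auctions suffice if and only if $\varepsilon=O(1/n)$. Estimates of any fixed accuracy save only a constant factor over having none, in which case the complexity is $\Theta(n^2\log n)$ and is attained non-adaptively. Our lower bound allows arbitrary adaptive reserves, and holds even if coalitions have at most two members and the estimates are simply rounded values. Its proof uses an online predictor whose regret is smaller than the entropy of the hidden structure. Our algorithms run in polynomial time.

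## 1 Introduction

Collusion is a standing concern in auctions, and a platform that wants to respond to it must first find out who colludes with whom. Xu, Ling and Fang (2024) formalized this task as *Coalition Structure Learning* (CSL). The learner presents a series of games, each with a default strategy profile, and observes whether any coalition wants to deviate. In the auction version, AuctionCSL, items arrive with random values and the learner controls only the reserve prices. Their algorithm AuctionIG uses at most $(4.16+o(1))n\log_2 n$ auctions in expectation, within a constant factor of the bound obtained by counting partitions.

AuctionIG needs the exact values before it sets the reserves. The justification is that an auctioneer who knows the bidders well can estimate their values. But estimates have errors, and the two highest values are typically only about $1/n$ apart. We therefore ask: *how accurate must the estimates be, and what does inaccuracy cost?*

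Figure 1 illustrates the difficulty. An auction is a question about the coalition of the bidder with the highest value. An auctioneer who cannot identify this bidder receives an answer without knowing whom it describes.

| Coalition structure | Top bidder 1 | Top bidder 2 | Top bidder 3 | Top bidder 4 | Top bidder unknown |
|---|---|---|---|---|---|
| $\{1,2\},\{3,4\}$ | $1/3$ | $1/3$ | $0$ | $0$ | $1/6$ |
| $\{1,3\},\{2,4\}$ | $1/3$ | $1/3$ | $1$ | $1$ | $2/3$ |

*Figure 1: The probability of a deviation under the reserves $(0,0,1,1)$.*

Formally, the agents $N=\{1,\dots,n\}$, with $n\ge2$, are partitioned into an unknown coalition structure $\mathcal S^*$. We write $[i]$ for the coalition of agent $i$. In each round, an item arrives with fresh values $\mathbf v\sim\mathcal U[0,1]^n$, and the learner sets reserves $\mathbf r\in[0,\infty)^n$. The highest bidder is offered the item at the larger of its own reserve and the second-highest bid. A coalition acts as one player: it values the item at the largest value among its members, and it declines unprofitable offers.

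The learner observes $Y=1$ if some coalition strictly gains by deviating from truthful bidding, and $Y=0$ otherwise. It does not observe the bids, the winner or the price. The *sample complexity* is the number of items that arrive before the learner stops.

So far, this is the model of Xu, Ling and Fang. We change only what the learner knows about $\mathbf v$. In **$\varepsilon$-AuctionCSL**, the learner knows $\varepsilon$ and, before setting the reserves, sees estimates $\hat{\mathbf v}$ with $|\hat v_i-v_i|\le\varepsilon$ for all $i$. The estimates may depend on $\mathbf v$, on $\mathcal S^*$ and on earlier rounds. An algorithm *solves* the problem if it outputs $\mathcal S^*$ with probability at least $2/3$, for every $\mathcal S^*$ and every such estimation rule. We say that the valuations are **private** if the learner sees nothing about $\mathbf v$.

**Theorem 1.1.** *Uniformly over $\varepsilon\in[0,1/2]$, the optimal worst-case expected sample complexity of $\varepsilon$-AuctionCSL is*
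$$\Theta\big((1+\varepsilon n)\,n\log n\big).$$

Our contributions are as follows. **(1).** We prove a lower bound of $\Omega(n\log n/\gamma)$ for any signal about the values that identifies the top bidder with probability $\gamma$ (Theorem 3.1). Rounded values then give the lower bound in Theorem 1.1. **(2).** With private valuations, we give a non-adaptive algorithm that finds all coalitions of size at least $s\ge2$ in $O((n^2/s)\log n)$ auctions (Theorem 4.1). For $s\le n^{1-c}$ with fixed $c>0$, this is optimal up to a constant factor, even among adaptive algorithms (Theorem 3.2). **(3).** We combine this algorithm with a search for small coalitions to obtain the upper bound in Theorem 1.1 (Theorem 5.1). Table 1 summarizes the results. We have not optimized the constants.

| Knowledge of the values | Target | Sample complexity | Section |
|---|---|---|---|
| Exact | $\mathcal S^*$ | $\Theta(n\log n)$ | Xu, Ling and Fang |
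| Signal with guessing probability $\gamma$ | $\mathcal S^*$ | $\Omega(n\log n/\gamma)$ | 3 |
| None | $\mathcal S^*$ | $\Theta(n^2\log n)$ | 3, 4 |
| None | Coalitions of size $\ge s$, for $2\le s\le n^{1-c}$ | $\Theta((n^2/s)\log n)$ | 3, 4 |
| Within $\pm\varepsilon$ | $\mathcal S^*$ | $\Theta((1+\varepsilon n)n\log n)$ | 3, 5 |

*Table 1: Bounds for single-bit observations and uniform values.*

## 2 Related Work

The closest work is that of Xu, Ling and Fang (2024). We use their model and their idea of testing a set of agents by lowering its reserves. Xu, Feng and Fang (2025) study CSL when the learner sees which agents deviate, and in their auctions the learner designs the values. Both papers bound the number of auctions from below by counting partitions. We know of no earlier bounds for imprecise values, and of no earlier lower bound for single-bit auctions that exceeds the counting bound. Partition learning has also been studied with subset queries (Black et al. 2024) and pair queries (Chakrabarty, Dudeja and Saulpic 2026), where the learner decides which elements an answer concerns.

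Braverman and Oshri (2013) study search in which each comparison is answered by a random, unidentified member of a hidden set of integers. Their lower bound uses the fact that, on their hard instances, each comparison is informative about only one hidden integer. One auction can be informative about all coalitions, so we need a different argument. Like them, we use the noisy binary search of Feige et al. (1994) in an upper bound.

Deriving lower bounds from a good predictor of the observations is a classical method (see Yang and Barron 1999). Our predictor is a smoothed product of exponentiated-gradient learners (Helmbold et al. 1998). Orseau, Lattimore and Legg (2017) prove related square-root regret bounds for mixtures under log-loss. We need a bound that scales with the largest mixture weight, and we prove it directly.

## 3 Lower Bound of Sample Complexity

### 3.1 What an Auction Reveals

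Almost surely, the values are distinct and lie in $(0,1)$, and we assume this throughout. Let $x$ and $y$ be the agents with the highest and second-highest values. We call $x$ the *top bidder*.

**Definition 3.1.** For $T\subseteq N$, the **auction gadget** $\mathcal A(T)$ sets $r_i=0$ for $i\in T$ and $r_i=1$ for $i\notin T$.

This is a version of the gadget of Xu, Ling and Fang that does not refer to the values. The next lemma extends their analysis of it.

**Lemma 3.1.**

*(a) For any reserves, $Y$ is determined by $\mathbf v$, $\mathbf r$ and $[x]$.*

*(b) In $\mathcal A(T)$, we have $Y=1$ if and only if either $x\notin T$ and $[x]\cap T\neq\varnothing$, or $x\in T$ and $y\in[x]$.*

**Proof of Lemma 3.1:** A coalition other than $[x]$ earns $0$ under truthful bidding. To obtain the item it must pay at least $v_x$, which exceeds all of its values. So only $[x]$ can gain by deviating, and its payoffs do not depend on how the other agents are partitioned. This proves (a).

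For (b), if $[x]\cap T=\varnothing$, every offer to $[x]$ has price at least $1$, so $Y=0$. Otherwise, let $v'<v_x$ be the largest value outside $[x]$, or $0$ if $[x]=N$. The coalition cannot pay less than $v'$. It pays exactly $v'$ if one member in $T$ bids $1$ and the others bid $0$. Its best utility is therefore $v_x-v'>0$. Its truthful utility is $0$ if $x\notin T$, and $v_x-v_y$ if $x\in T$. In the latter case it gains exactly when $v'<v_y$, that is, when $y\in[x]$. ∎

### 3.2 Learning from Anonymous Answers

By Lemma 3.1(a), each observation concerns one random part of the hidden structure. We now bound what any adaptive learner can extract from such observations.

**Definition 3.2.** Let $\Omega_1,\dots,\Omega_d$ be finite sets, and let $\theta$ be a hidden element of $\Theta\subseteq\prod_a\Omega_a$. An **anonymous query** consists of a probability vector $(c_a)_{a\le d}$ and, for every $a$ and $z\in\Omega_a$, a distribution $\kappa_a(\cdot\mid z)$ on $\{0,1\}$. Its answer is $b$ with probability
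$$P(b\mid\theta)=\sum_a c_a\,\kappa_a(b\mid\theta_a).$$
Its **weight** is $w=\max_a c_a$. A **strategy** is a binary decision tree, possibly infinite, with anonymous queries at its internal nodes and guesses at its leaves. The weight of a leaf is the total weight of the queries on the path to it.

**Lemma 3.2.** *Let $H=\sum_a\ln|\Omega_a|>0$, let $W>0$, and let $\theta$ be uniform on $\Theta$. The probability that a strategy reaches a leaf of weight at most $W$ and guesses $\theta$ correctly is at most*
$$\exp\big(2\sqrt{HW}\big)\big/\,|\Theta|.$$

The idea is to construct one predictor that, without knowing $\theta$, explains every transcript almost as well as any $\theta$ does.

**Proof of Lemma 3.2:** Let $\eta=\sqrt{H/W}$. We attach to each node distributions $\mu_a$ on $\Omega_a$, which are uniform at the root. At a node whose query has weight $w$, define
$$q(b)=\sum_a c_a\sum_z\mu_a(z)\kappa_a(b\mid z),\qquad Q(b)=\frac{q(b)+\eta w/2}{1+\eta w}.$$
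Both are distributions on $\{0,1\}$. For the child reached by answer $b$, put $D=q(b)+\eta w/2$ and
$$g_a(z)=\frac{c_a\kappa_a(b\mid z)}{D},\qquad Z_a=\sum_z\mu_a(z)e^{\eta g_a(z)},\qquad \mu_a'(z)=\frac{\mu_a(z)e^{\eta g_a(z)}}{Z_a}.$$
The distributions attached to this child are the $\mu'_a$.

We first show that
$$\sum_a\ln Z_a\le\eta. \tag{1}$$
Let $\rho=\eta w/D\in(0,2]$. Then $0\le\eta g_a(z)\le\rho$, and
$$\sum_a\sum_z\mu_a(z)g_a(z)=\frac{q(b)}{D}=1-\frac\rho2.$$
By convexity, $e^u-1\le u(e^\rho-1)/\rho$ for $u\in[0,\rho]$. Together with $\ln Z_a\le Z_a-1$, this gives
$$\sum_a\ln Z_a\le\eta\cdot\frac{e^\rho-1}{\rho}\Big(1-\frac\rho2\Big).$$
The right side is $0$ if $\rho=2$. If $\rho<2$, it is at most $\eta$, because
$$\frac{e^\rho-1}{\rho}=\sum_{k\ge0}\frac{\rho^k}{(k+1)!}\le\sum_{k\ge0}\Big(\frac\rho2\Big)^k=\frac1{1-\rho/2}.$$
This proves (1).

Now fix any $\theta$. Using $u\le e^{u-1}$ and then (1),
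$$\frac{P(b\mid\theta)}{Q(b)}=(1+\eta w)\sum_a g_a(\theta_a)\le\exp\Big(\eta w+\sum_a g_a(\theta_a)-1\Big)\le e^{\eta w}\prod_a\Big(\frac{\mu_a'(\theta_a)}{\mu_a(\theta_a)}\Big)^{1/\eta}.$$
For a leaf $\ell$, let $P(\ell\mid\theta)$ and $Q(\ell)$ be the products of the corresponding probabilities along its path. The last product telescopes along this path. Each $\mu_a(\theta_a)$ starts at $1/|\Omega_a|$ and never exceeds $1$. Hence every leaf of weight at most $W$ satisfies
$$P(\ell\mid\theta)\le e^{\eta W+H/\eta}\,Q(\ell)=e^{2\sqrt{HW}}\,Q(\ell).$$
Each leaf is correct for at most one $\theta$, and $\sum_\ell Q(\ell)\le1$. Summing over the leaves and dividing by $|\Theta|$ completes the proof. ∎

### 3.3 Lower Bounds for Auctions

**Definition 3.3.** A **signal** is a random variable $\zeta$ drawn jointly with $\mathbf v$ and shown to the learner before it sets the reserves. The pairs $(\mathbf v,\zeta)$ are i.i.d. across rounds, and their law does not depend on $\mathcal S^*$. The **guessing probability** of the signal is
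$$\gamma=\mathbb E\Big[\max_i\Pr[x=i\mid\zeta]\Big].$$

**Theorem 3.1.** *Consider an algorithm that sees only the bits $Y$ and a signal with guessing probability $\gamma$. Suppose that it learns every structure with coalitions of size at most two with probability at least $2/3$. Then, on some such structure, its expected sample complexity is at least*
$$\Big(\frac1{48}-o(1)\Big)\frac{n\ln n}{\gamma},$$
*where the $o(1)$ term depends only on $n$.*

**Proof of Theorem 3.1:** Let $m=\lfloor n/2\rfloor$. Choose $\mathcal S^*$ as a uniformly random perfect matching between $\{1,\dots,m\}$ and $\{m+1,\dots,2m\}$. If $n$ is odd, agent $n$ is a singleton. Encode $\mathcal S^*$ by $\theta_a=[a]$ for $a\in N$, and let $\Omega_a$ be the set of possible values of $\theta_a$. Then $|\Theta|=m!$ and $H=2m\ln m$.

Condition on the algorithm's random coins and on the entire sequence of signals $\zeta_1,\zeta_2,\dots$. The algorithm becomes a decision tree on the observed bits. The structure $\theta$ remains uniform, and the values in different rounds remain independent. By Lemma 3.1(a), round $t$ is an anonymous query: $c_a=\Pr[x=a\mid\zeta_t]$, and $\kappa_a(\cdot\mid z)$ is the law of $Y$ under the chosen reserves, given $\zeta_t$ and $x=a$, when $[a]=z$. Its weight $w_t$ depends only on $\zeta_t$.

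Now remove the conditioning. Let $\tau$ be the number of rounds, and assume $\mathbb E\tau<\infty$. The event $\tau\ge t$ is decided before $\zeta_t$ is seen, so
$$\mathbb E\sum_{t\le\tau}w_t=\gamma\,\mathbb E\tau.$$
By Markov's inequality, the total weight exceeds $W=3\gamma\,\mathbb E\tau$ with probability at most $1/3$. Lemma 3.2 gives $\frac23\le\frac13+e^{2\sqrt{HW}}/m!$. For large $n$, it follows that
$$3\gamma\,\mathbb E\tau=W\ge\frac{(\ln m!-\ln3)^2}{8m\ln m}=\Big(\frac1{16}-o(1)\Big)n\ln n .$$
On some matching, the expected sample complexity is at least the average $\mathbb E\tau$. ∎

**Corollary 3.1.** *Learning $\mathcal S^*$ with probability $2/3$ requires, in the worst case, the following expected number of auctions:*

*(a) $\Omega(n^2\log n)$ with private valuations;*

*(b) $\Omega(2^{-k}n^2\log n)$ with any signal of $k$ bits;*

*(c) $\Omega(B^{-1}n^2\log n)$ with a signal $(\zeta_1,\dots,\zeta_n)$ such that the pairs $(v_i,\zeta_i)$ are independent and the density of $v_i$ given $\zeta_i$ is always at most $B$;*

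*(d) $\Omega((1+\varepsilon n)n\log n)$ in $\varepsilon$-AuctionCSL, for $0\le\varepsilon\le1/2$.*

**Proof of Corollary 3.1:** For (b), we have $\gamma=\sum_u\max_i\Pr[x=i,\zeta=u]\le2^k/n$. Part (a) is the case $k=0$.

For (c), the values are independent given $\zeta$, so for every $i$,
$$\Pr[x=i\mid\zeta]\le B\,\mathbb E\big[1-\max_{j\ne i}v_j\mid\zeta\big]\le B\,\mathbb E[1-v_y\mid\zeta].$$
Since $\mathbb E[1-v_y]=2/(n+1)$, we get $\gamma\le2B/(n+1)$.

For (d), the case $\varepsilon=0$ is Theorem 3.1 with $\gamma=1$. Otherwise, cut $[0,1]$ into $B=\lceil1/(2\varepsilon)\rceil\le1/\varepsilon$ equal intervals, and let $\hat v_i$ be the midpoint of the interval containing $v_i$. These are valid estimates and satisfy the hypothesis of (c). Thus $1/\gamma\ge\max\{1,\varepsilon n/2\}\ge(1+\varepsilon n)/3$. ∎

A platform may care only about large coalitions. Lemma 3.2 covers this task too, with one coordinate per coalition instead of one per agent. The proof is in Appendix A.1.

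**Theorem 3.2.** *Let $2\le s\le n/2$. With private valuations, an algorithm that outputs exactly the coalitions of size at least $s$ with probability at least $2/3$ has worst-case expected sample complexity $\Omega((n^2/s)\log(n/s))$.*

## 4 CSL with Private Valuations

In this section, the learner has no information about the values. Testing one pair at a time is too slow, since in a matching each such test produces a deviation with probability only $O(1/n)$. We instead use the same auctions to test all agents at once.

### 4.1 Simultaneous Testing via Random Gadgets

**Definition 4.1.** Let $A\subseteq N$, $p\in(0,1)$ and $M\in\mathbb N$. The **probe** $\mathcal P(A,p,M)$ draws independent sets $R_1,\dots,R_M$, each containing every agent independently with probability $p$. It runs $\mathcal A(A\cup R_t)$ for each $t$, observes $Y_t$, and returns the **scores**
$$X_j=\frac{n}{Mp(1-p)}\sum_{t=1}^M Y_t\big(\mathbb I[j\in R_t]-p\big),\qquad j\in N.$$

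Write $n_j=|[j]|$, and let
$$\omega_j=\frac{n-n_j}{n-1}\in[0,1],\qquad G_j=n_j(1-p)^{n_j-1}-\omega_j.$$

**Lemma 4.1.** *For fixed $A$, we have $\mathbb EX_j=G_j$ if $A\cap[j]=\varnothing$, and $\mathbb EX_j\le0$ otherwise. In both cases, $\operatorname{Var}X_j\le n^2/(Mp(1-p))$.*

**Proof of Lemma 4.1:** Let $f(T)$ be the probability that $Y=1$ in $\mathcal A(T)$, and let $\overline T$ be the union of the coalitions that meet $T$. The pair $(x,y)$ is a uniform ordered pair of distinct agents, so Lemma 3.1(b) gives
$$nf(T)=|\overline T\setminus T|+\sum_{i\in T}\frac{n_i-1}{n-1}=|\overline T|-\sum_{i\in T}\omega_i.$$
With $T'=A\cup(R_1\setminus\{j\})$, we have $\mathbb EX_j=n\,\mathbb E[f(T'\cup\{j\})-f(T')]$. This is $0$ if $j\in A$. Otherwise it is $n_j\Pr[T'\cap[j]=\varnothing]-\omega_j$, which gives the stated means. The $M$ summands in $X_j$ are independent, and each has second moment at most $p(1-p)$. This gives the variance bound. ∎

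### 4.2 The Signature Grouping Algorithm

Suppose that $[j]$ has size about $s\ge2$, and take $p=1/(8s)$. Then $G_j$ has order $s$, so a probe of $O(n^2/s)$ auctions gives a noisy answer to the question "does $A$ meet $[j]$?". Repeating this for $O(\log n)$ random sets $A$ gives each agent a *signature*. Up to noise, signatures agree within a coalition and are independent across coalitions. Algorithm 1 applies this idea at each scale $s$, after discarding the agents whose scores are too small to be useful there.

---

**Algorithm 1: Signature Grouping (SG)**

**Input:** The number of agents $n$ and an integer $2\le s_0\le n$

**Output:** A partition $\mathcal S$ of $N$

1. Let $\mathcal S\gets\{\{1\},\dots,\{n\}\}$, $\delta\gets1/4000$ and $L\gets\lceil\delta^{-2}\ln n\rceil$.
2. **For** each $s\in\{s_0,2s_0,4s_0,\dots\}$ with $s\le n$:
   - (a) Let $p\gets1/(8s)$ and $M\gets\lceil4096n^2/(\delta s)\rceil$.
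   - (b) Run $\mathcal P(\varnothing,p,M)$ independently $L$ times. Let $V$ be the set of agents whose score is at least $3s/16$ in more than half of the runs.
   - (c) For $\ell=1,\dots,L$, draw a fresh set $A_\ell$ containing each agent independently with probability $p$. Run $\mathcal P(A_\ell,p,M)$, and let $\beta_{j,\ell}\gets\mathbb I[X_j\ge s/16]$ for all $j\in N$.
   - (d) For all $i,j\in V$ with $\beta_{i,\ell}\ne\beta_{j,\ell}$ for at most $4\delta L$ indices $\ell$, merge the classes of $i$ and $j$ in $\mathcal S$.
3. **Return** $\mathcal S$.

---

The reserves used by SG do not depend on any observation, so they can all be fixed in advance.

**Theorem 4.1.** *SG is non-adaptive, uses no information about the values, and runs $O((n^2/s_0)\log n)$ auctions in polynomial time. With probability at least $1-n^{-5}$, its classes of size at least $s_0$ are exactly the coalitions of size at least $s_0$. For $s_0=2$, this means that $\mathcal S=\mathcal S^*$.*

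The proof is in Appendix A.2. By Corollary 3.1(a), adaptivity therefore saves at most a constant factor in learning $\mathcal S^*$ with private valuations.

## 5 CSL with Estimated Valuations

Let $h=\varepsilon+1/n$, so that our target is $O(hn^2\log n)$ auctions. Within this budget, SG finds all coalitions larger than a constant times $1/h$. We use the estimates only for the remaining, smaller coalitions.

### 5.1 Group Testing via Masked Gadgets

The estimates typically leave $O(hn)$ candidates for the top bidder. We choose one of them as a *pivot* and give the others reserve $0$. By Lemma 3.1(b), this masks them: such a candidate causes a deviation as top bidder only if the runner-up is its partner. Masking also adds these agents to the tested set, but a small coalition is unlikely to contain both the pivot and another candidate.

In this subsection, assume that $h\le1/120$, so that $n\ge120$. Let $U$ be a union of coalitions, each of size at most $1+1/(120h)$. Put
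$$K=\lceil4hn\rceil,\qquad\lambda=\frac1{12nK}.$$

**Definition 5.1.** Fix a set $T_i\subseteq U\setminus\{i\}$ for each $i\in U$ before the item arrives. Given the estimates, the **masked gadget** forms
$$C=\{j\in U:\hat v_j\ge1-h\},\qquad C^+=\{j\in U:\hat v_j\ge1-3h\}.$$
If $|C|\le K$, it uses fresh randomness to select at most one pivot, choosing each member of $C$ with probability $1/K$. If $|C|>K$, there is no pivot. With pivot $i$, it runs $\mathcal A((T_i\cup C^+)\setminus\{i\})$ and records a **hit** for $i$ if $Y=1$. Without a pivot, it runs $\mathcal A(\varnothing)$.

**Lemma 5.1.** *For every history and every valid estimation rule, the probability of a hit for $i\in U$ is at least $2\lambda$ if $T_i\cap[i]\ne\varnothing$, and at most $\lambda$ otherwise.*

**Proof of Lemma 5.1:** For every $j\in U$, the accuracy of the estimates gives
$$v_j\ge1-\tfrac1n\ \Rightarrow\ j\in C\ \Rightarrow\ v_j\ge1-2h\ \Rightarrow\ j\in C^+\ \Rightarrow\ v_j\ge1-4h. \tag{2}$$

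Suppose that $T_i\cap[i]\neq\varnothing$. With probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$, agent $i$ is the only agent with value at least $1-1/n$. Condition on this event, so that $x=i\in C$. The expected number of other agents with value at least $1-2h$ is at most $2hn\le K/2$. By Markov's inequality and (2), $|C|\le K$ with probability at least $1/2$. In that case $i$ is the pivot with probability $1/K$, and then $Y=1$ by Lemma 3.1(b). The hit probability is therefore at least $1/(2enK)\ge2\lambda$.

Now suppose that $T_i\cap[i]=\varnothing$, and consider a hit for $i$. Only agents of $U$ have reserve $0$, and $U$ is a union of coalitions, so Lemma 3.1(b) gives $x\in U$. Also $v_x\ge v_i\ge1-2h$, so $x\in C^+$. If $x=i$, another member of $[i]$ must lie in $C^+$. If $x\ne i$, then $x$ has reserve $0$, and so $y\in[x]$.

Let $k=1/(120h)$, which bounds the number of partners of any agent in $U$. We have shown that a hit requires one of three events.

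- We have $x=i$, and another member of $[i]$ has value at least $1-4h$. Given $x=i$ and $v_i$, the other values are uniform on $[0,v_i]$. So this event has probability at most $4hk/n$.
- We have $y=i$ and $x\in[i]$. This has probability at most $k/(n(n-1))\le2hk/n$.
- We have $v_i\ge1-2h$, and the two highest-valued agents of $N\setminus\{i\}$ lie in one coalition inside $U$. These conditions are independent, so this event has probability at most $2hk/(n-2)\le4hk/n$.

These events depend only on $\mathbf v$, and their total probability is at most $10hk/n=1/(12n)$. Given the values and the estimates, $i$ is the pivot with probability at most $1/K$. The hit probability is therefore at most $\lambda$. ∎

A **batch** runs the masked gadget $1200nK$ times with the same sets $T_i$. It answers *yes* for each agent with at least $150$ hits, and *no* for the others.

**Lemma 5.2.** *For every $i\in U$ and every history, a batch correctly answers whether $T_i\cap[i]\ne\varnothing$ with probability at least $0.92$.*

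**Proof of Lemma 5.2:** Lemma 5.1 holds in each round conditionally on the past. Hence the number of hits stochastically dominates a binomial variable of mean $200$ in the *yes* case, and is dominated by one of mean $100$ in the *no* case. Chebyshev's inequality bounds the error probability by $200/50^2=0.08$. ∎

### 5.2 The Masked Search Algorithm

A batch gives a noisy answer to a separate question for every agent. We use this to search, for all $i\in U$ in parallel, for the smallest member $m_i=\min[i]$ of its coalition. Xu, Feng and Fang (2025) use such a parallel search with noiseless multiple-bit observations. To tolerate errors, we use the backtracking walk of Feige et al. (1994).

The *search tree* has nodes labeled by intervals of integers. Its root is $(0,2^{\lceil\log_2n\rceil}]$. A node with more than one integer has its two halves as children. A node with one integer has a single child with the same label, so the tree is infinite.

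The question "is $m_i\le t$?" has answer *yes* if $t\ge i$. In that case we set $T_i=\varnothing$ and ignore the batch's answer for $i$. If $t<i$, we ask the question by setting $T_i=U\cap\{1,\dots,t\}$.

---

**Algorithm 2: Masked Search (MS)**

**Input:** The number of agents $n$ and the accuracy $\varepsilon$

**Output:** A partition $\mathcal S$ of $N$

1. Run SG with $s_0=2+\lfloor1/(120h)\rfloor$. If $s_0=2$, **return** its output.
2. Keep the classes of size at least $s_0$, and let $U$ be the set of remaining agents.
3. Place every $i\in U$ at the root of the search tree.
4. **Repeat** $J=\lceil128\ln n\rceil$ times:
   - (a) Let $(l_i,u_i]$ be the label of the node of $i$. Using three batches, ask for all $i\in U$ whether $m_i\le l_i$, whether $m_i\le u_i$, and whether $m_i\le\lfloor(l_i+u_i)/2\rfloor$.
   - (b) If the first two answers for $i$ are *no* and *yes*, move $i$ to a child. When there are two children, choose the left one exactly if the third answer is *yes*.
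   - (c) Move every other agent of $U$ to its parent node, or leave it at the root.
5. **Return** the kept classes, together with the partition of $U$ by final label.

---

**Theorem 5.1.** *For every $\varepsilon\in[0,1/2]$, MS solves $\varepsilon$-AuctionCSL with probability at least $1-n^{-2}$. It always uses $O((1+\varepsilon n)n\log n)$ auctions and polynomial time.*

The proof is in Appendix A.3. Theorem 5.1 and Corollary 3.1(d) together prove Theorem 1.1.

## 6 Conclusion and Discussion

We have determined, up to constant factors, how the sample complexity of single-bit AuctionCSL depends on the worst-case accuracy of the value estimates. The $O(n\log n)$ guarantee of Xu, Ling and Fang extends, with a small failure probability, to errors of order $1/n$. No algorithm extends it to errors of larger order.

Our lower bounds rely on the learner seeing only the equilibrium bit and its signal, and on truthful bidding being the default. An auctioneer who also sees the bids learns who the top bidder is, and then our argument gives nothing beyond order $n\log n$. Open directions include (i) the leading constant in Theorem 1.1, (ii) matching upper bounds for general signals, and (iii) default profiles other than truthful bidding.

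## A Missing Proofs in Sections 3 to 5

### A.1 Proof of Theorem 3.2

Let $m=\lfloor n/s\rfloor\ge2$. Divide $ms$ agents into $s$ fixed groups of size $m$, and make the remaining agents singletons. Choose $\mathcal S^*$ uniformly among the structures in which each of $m$ coalitions takes one agent from every group. Finding the coalitions of size at least $s$ then determines $\mathcal S^*$.

For $a\le m$, let $\theta_a$ be the coalition of the $a$-th agent in the first group, so that $|\Omega_a|=m^{s-1}$. Give each singleton a coordinate with one possible value. Using $s-1\ge s/2$, $m\ge n/(2s)$ and $m!\ge m^{m/2}$, we get
$$H=(s-1)m\ln m\ge\frac n4\ln m,\qquad \ln|\Theta|=(s-1)\ln m!\ge\frac H2.$$

Whatever $\theta$ is, the top bidder belongs to $\theta_a$ with probability $s/n$ for $a\le m$, and is a given singleton with probability $1/n$. Conditionally on $x\in\theta_a$, the law of $Y$ depends only on $\theta_a$ and the reserves, by Lemma 3.1(a). Thus, after fixing the algorithm's coins, every auction is an anonymous query of weight $s/n$.

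Let $\tau$ be the number of rounds, assume $\mathbb E\tau<\infty$, and put $W=3(s/n)\mathbb E\tau$. As in Theorem 3.1, Markov's inequality and Lemma 3.2 give
$$2\sqrt{HW}\ge H/2-\ln3\ge H/4$$
for large $n$. Hence $W\ge H/64$ and $\mathbb E\tau\ge nH/(192s)$. Since $m^2\ge n/s$, this is $\Omega((n^2/s)\log(n/s))$. ∎

### A.2 Proof of Theorem 4.1

Scale $s$ uses $2LM=O((n^2/s)\log n)$ auctions. Summing over the scales gives the sample bound, and the computation is polynomial. For correctness, fix a scale $s$.

Call a score *accurate* if it differs from its mean, given the probe's set $A$, by less than $s/16$. Lemma 4.1 bounds the variance by $16sn^2/M$. By Chebyshev's inequality, each score is inaccurate with probability at most $4096n^2/(sM)\le\delta$.

**Screening.** If $s\le n_j<2s$, then $(1-p)^{n_j-1}\ge1-2sp=3/4$. Since $n_j\ge2$,
$$G_j\ge\tfrac34n_j-1\ge\tfrac14n_j\ge\tfrac s4.$$
So the accurate scores of such an agent in Line 2(b) exceed $3s/16$. Let $F=\{j:G_j>s/8\}$, which is a deterministic set. The accurate scores of an agent outside $F$ are below $3s/16$.

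By Hoeffding's inequality, a given agent has at least $L/2$ inaccurate scores with probability at most $e^{-2(1/2-\delta)^2L}\le n^{-8}$. If this happens for no agent, then
$$\{j:s\le n_j<2s\}\subseteq V\subseteq F. \tag{3}$$

**Signatures.** For $j\in F$, let $\alpha_j=(1-p)^{n_j}$ be the probability that $A_\ell$ misses $[j]$, and let $u=pn_j$. The inequality $G_j>s/8$ implies
$$ue^{-u}\ge u\alpha_j>\frac{1-p}{64}\ge\frac{15}{1024}.$$
Therefore $15/1024<u<7$, and so $15/7168<\alpha_j<e^{-15/1024}$. In particular,
$$8\delta\le\alpha_j\le1-8\delta. \tag{4}$$

If $j\in F$ and its score in Line 2(c) is accurate, Lemma 4.1 gives $\beta_{j,\ell}=\mathbb I[A_\ell\cap[j]=\varnothing]$. Now take distinct $i,j\in F$.

- If $[i]=[j]$, their indicators coincide. Hence $\Pr[\beta_{i,\ell}\ne\beta_{j,\ell}]\le2\delta$.
- If $[i]\ne[j]$, their indicators are independent. By (4), they differ with probability $\alpha_i(1-\alpha_j)+(1-\alpha_i)\alpha_j\ge8\delta$. Hence $\Pr[\beta_{i,\ell}\ne\beta_{j,\ell}]\ge6\delta$.

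Different indices $\ell$ are independent. By Hoeffding's inequality, the threshold $4\delta L$ misclassifies the pair with probability at most $e^{-8\delta^2L}\le n^{-8}$.

**Conclusion.** There are at most $n$ scales, each with at most $n+\binom n2\le n^2$ bad events. With probability at least $1-n^{-5}$, none occurs. Then, by (3), every merge joins members of one coalition, and every coalition of size at least $s_0$ is merged completely at its own scale. Conversely, a class of size at least $s_0$ lies inside such a coalition, and so equals it. ∎

### A.3 Proof of Theorem 5.1

We have $2\le s_0\le n$ and $s_0\ge1/(120h)$, so Line 1 uses $O(hn^2\log n)$ auctions. Line 4 uses $3600JnK=O(hn^2\log n)$ auctions. Since $hn=1+\varepsilon n$, the sample bound follows, and the computation is polynomial.

SG fails with probability at most $n^{-5}$. Assume that it succeeds. If $s_0=2$, we are done. Otherwise $h\le1/120$, and $U$ is a union of coalitions of size at most $s_0-1\le1+1/(120h)$. Thus Lemma 5.2 applies.

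Fix $i\in U$. The nodes whose labels contain $m_i$ form an infinite path from the root. For a node $z$, let $z'$ be its deepest ancestor on this path, possibly $z$ itself. Define
$$\Phi(z)=\operatorname{depth}(z')-\operatorname{dist}(z',z).$$
The walk starts at $\Phi=0$. If all three answers in a step are correct, agent $i$ either moves down the path or moves back toward it, and $\Phi$ increases by $1$. Call any other step *faulty*. A faulty step decreases $\Phi$ by at most $1$.

By Lemma 5.2, each step is faulty with conditional probability at most $0.24<1/4$. The number of faulty steps is therefore dominated by a binomial variable with parameters $J$ and $1/4$. By Hoeffding's inequality, it reaches $3J/8$ with probability at most $e^{-J/32}\le n^{-4}$.

Outside this event, the final node $z$ satisfies $\Phi(z)>J/4\ge\lceil\log_2n\rceil$. Then $z'$ is labeled $\{m_i\}$, and so is its descendant $z$. By a union bound, all agents of $U$ end with the correct label except with probability $n^{-3}$, and grouping them by label recovers their coalitions. The total failure probability is at most $n^{-5}+n^{-3}\le n^{-2}$. ∎
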